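# The Degree of Lyapunov Functions for Principal Component Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hebbian principal subspace algorithms converge from almost every initial subspace. Plumbley proved this using a Lyapunov function built from a determinant, after finding that more familiar functions identify only part of the domain of attraction. We ask whether a simpler function could have succeeded. For a network with $N$ inputs and $M$ outputs, let $m=\min(M,N-M)$. We show that the domain identified by any polynomial Lyapunov function of degree $d$ contains a proportion at most $Ce^{-cm/d}$ of all subspaces, where $c$ and $C$ are absolute constants. Degree of order $m$ is therefore necessary and sufficient to cover any fixed proportion. To cover almost everything, degree $m$ in the projection matrix is needed, and in that degree Plumbley's determinant is the only solution. The proof also shows that no polynomial of degree $o(M)$ can predict the sign of the determinant of an $M\times M$ Gaussian matrix with a fixed advantage.

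**Keywords:** Principal component analysis, Hebbian algorithms, Lyapunov functions, domain of attraction, degree lower bounds, random matrices.

## 1 Introduction

Consider a linear network $y=Wx$, where $W$ is an $M\times N$ weight matrix, $M<N$, and the input has covariance matrix $\Sigma$. Many learning rules descended from that of Oja (1982) have the averaged form

$$dW/dt=W\Sigma-KW, \tag{1}$$

where $K$ depends on the rule. As long as $W$ has full rank, the projection $P=W^T(WW^T)^{-1}W$ obeys

$$dP/dt=(I_N-P)\Sigma P+P\Sigma(I_N-P). \tag{2}$$

Plumbley (1995) compared Lyapunov functions for convergence of (2) to the principal subspace $P^*$, judging each by how much of $P$-space it covers. The projection error, the reconstruction error and the mutual information all leave part of the space uncovered. His principal subspace information

$$I'=\tfrac12\left(\log\det(WP^*W^T)-\log\det(WW^T)\right)$$

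misses only a set of measure zero.

The projection error is linear in $P$, whereas $e^{2I'}$ has degree $m=\min(M,N-M)$. Is this increase in degree unavoidable? A well-chosen quadratic or quartic might conceivably cover half of $P$-space, however large the network.

Work on polynomial Lyapunov functions does not appear to have addressed this question. Peet and Papachristodoulou (2012) give upper bounds on degree. Korda, Henrion and Jones (2012) show that polynomial sublevel sets exhaust a finite-time region of attraction as the degree grows. Ahmadi and Parrilo (2013) and Ahmadi and El Khadir (2018) exhibit planar systems which need arbitrarily high degree. These lower bounds come from tuning a parameter, and concern the existence of a Lyapunov function rather than the volume it covers.

In this article we show that

- a) $e^{2I'}$ is essentially the only polynomial of degree at most $m$ which covers almost all of $P$-space (section 3);
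- b) a polynomial of degree $d$ covers a proportion at most $Ce^{-cm/d}$, whatever the covariance matrix (section 4); and
- c) for functions of the principal angles, with $N\le 3m$, the best proportion is $\exp(-(m/d)^2)$ up to constant and logarithmic factors in the exponent (section 5).

The main result is b). It rests on a construction of low-degree loops of matrices which alternate many times between singular matrices and matrices with a prescribed, typical set of singular values. The proofs are collected in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants, which may change from line to line.

## 2 The Singular Set and Polynomial Domains

Choose coordinates in which $\Sigma=\mathrm{diag}(\Sigma_1,\Sigma_2)$ is diagonal with nonincreasing entries $\lambda_i$, where $\Sigma_1$ is $M\times M$ and $\lambda_M>\lambda_{M+1}$. Write $W=[A\ \ B]$ with $A$ square, and let $P_{11}$ be the leading $M\times M$ block of $P$.

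The $m$ smallest eigenvalues $x_1,\dots,x_m$ of $P_{11}$ are the squared cosines of the principal angles between $P$ and $P^*$. Any remaining eigenvalues equal 1. Thus

$$e^{2I'}=x_1\cdots x_m=\det P_{11}=\det(I_{N-M}-P_{22}).$$

Let $Z$ be the *singular set* $\det A=0$, regarded as a subset of either weight space or $P$-space. From (1),

$$d(\det A)/dt=\mathrm{Tr}(\Sigma_1-K)\det A,$$

so a trajectory which starts in $Z$ stays there. Every domain of attraction of $P^*$ must therefore avoid $Z$. Our lower bounds on degree use no other fact about the dynamics.

Let $\mathcal S_{M,N}$ be the set of weight matrices with $WW^T=I_M$. We write $\mu$ for the uniform probability measure on this set, and also for its image in $P$-space.

For a polynomial $F$ on $P$-space, on $\mathcal S_{M,N}$ or on $\mathbb R^{M\times N}$, define

$$D(F)=\text{the union of the connected components of }\{F\ne0\}\text{ which do not meet }Z.$$

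Suppose that a polynomial Lyapunov function $L$ identifies the set $\{L<\gamma\}$, or one of its components, as a domain of attraction. Then this domain lies in $D(L-\gamma)$. For a rational function $L_1/L_2$ with $L_2>0$, it lies in $D(L_1-\gamma L_2)$. It is therefore enough to bound the measure of $D(F)$.

On $\mathcal S_{M,N}$ we have $P=W^TW$, so a polynomial of degree $d$ in $P$ has degree at most $2d$ in $W$.

## 3 Covering Almost All of P-space

If we ask for as large a domain as Plumbley obtained, there is no freedom in the lowest degree.

**Theorem 3.1** *Let $L$ be a polynomial of degree $d\le m$ in the entries of $P$. Suppose that $\{L<\gamma\}$ avoids $Z$ and has measure 1. Then $d=m$, and on $P$-space*

$$L=\gamma-\alpha e^{2I'}$$

*for some constant $\alpha>0$.*

**Proof** See Appendix.

The proof uses the fact that $L-\gamma$ must vanish on all of $Z$. It gives no information if we are willing to lose even a small proportion of the space, and for that we need a different approach.

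## 4 Covering a Proportion of P-space

### 4.1 Loops of Matrices

A polynomial of degree $d$ vanishes at most $2d$ times on a circle, unless it vanishes identically. Kane (2011) applied this observation to random circles to bound the noise sensitivity of polynomial threshold functions. We shall apply it to specially constructed circles, which meet $Z$ almost as often as the degree of the determinant allows.

Call nonzero real numbers $y_1<\dots<y_{2p}$ *admissible* if, with $\Delta(y)=\prod_j(y-y_j)$, there are points

$$v_0<y_1<v_1<\dots<y_{2p}<v_{2p}$$

such that $|\Delta(v_j)|>|\Delta(0)|$ for every $j$.

**Lemma 4.1** *Let $y_1,\dots,y_{2p}$ be admissible, with $r=p-1\ge1$. Then there is a real symmetric $2p\times2p$ matrix*

$$H(t)=H_0+H_1\cos t+H_2\sin t$$

*such that*

- *the spectrum of $H(t)$ has period $\pi/r$ in $t$;*
- *$H(0)$ has eigenvalues $y_1,\dots,y_{2p}$, and $H(\pi/(2r))$ is singular; and*
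- *$\|H(t)\|\le3\max_j|y_j|$ for all $t$.*

**Proof** See Appendix.

The construction adapts the inverse spectral theory of Jacobi and periodic Jacobi matrices (Hochstadt, 1974; van Moerbeke, 1976). Related matrices represent rotation-invariant hyperbolic curves (Lentzos & Pasley, 2017).

### 4.2 Singular Values of Random Weights

We need these loops to pass through typical weight matrices. Call a collection of singular values of $A$ *usable* if they are all at most $1/4$, and become admissible when suitable signs are attached. Admissibility is a condition of regular spacing, so we select only some of the singular values.

**Lemma 4.2** *Let $W$ be uniform on $\mathcal S_{M,N}$, with $2M\le N\le3M$. Let $k,r_0\ge1$ be integers with $kr_0\le cM$. Then there is an integer $r\ge r_0$ such that the singular values of $A$ contain*

*(a) $k$ disjoint usable collections of size $2r+2$, with probability at least $1-3e^{-k}$;*

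*(b) one usable collection of size $2r+2$, with probability at least $1-(k^2+2)e^{-k^2}$.*

**Proof** See Appendix.

### 4.3 The Main Bound

Running $k$ loops independently gives a torus, which $Z$ cuts into $(2r)^k$ boxes. The centre of each box has the original singular values. A polynomial of degree $d$ can separate at most $(4d)^k$ of these centres from $Z$. Taking $r$ of order $d$ and $k$ of order $m/d$ gives our main theorem.

**Theorem 4.3** *Let $F$ be a polynomial of degree at most $d$ in the entries of $W$, where $d\ge1$. Then on $\mathcal S_{M,N}$*

$$\mu(D(F))\le Ce^{-cm/d}. \tag{3}$$

*If instead $W$ has independent standard Gaussian entries, then $W\in D(F)$ with probability at most $Ce^{-cM/d}$.*

*Consequently, a polynomial Lyapunov function whose domain covers a proportion $\delta$ of $P$-space has degree at least $cm/\log(C/\delta)$.*

**Proof** See Appendix.

Since $-e^{2I'}$ has degree $m$, the last bound is sharp up to a constant for each fixed $\delta$. The polynomial may depend on $\Sigma$ in any way, and need have no symmetry.

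The set $D(F)$ is not allowed to contain any singular matrices. The same loops also give a bound when errors are allowed.

**Theorem 4.4** *For $F$ as in Theorem 4.3 and $W$ uniform on $\mathcal S_{M,N}$,*

$$\left|E\big(\operatorname{sgn}F(W)\,\operatorname{sgn}\det A\big)\right|\le Cd/m.$$

*For Gaussian $W$ the bound is $Cd/M$.*

**Proof** See Appendix.

The best earlier bound known to us is of order $d/\sqrt M$. It follows by changing the signs of rows and applying the theorem of Aspnes, Beigel, Furst and Rudich (1994) on parity. Childs (2026) has proved a linear lower bound on quantum matrix-vector queries for the sign of a determinant. His argument controls averages of a bounded acceptance probability, whereas here only the sign of $F$ matters and its magnitude is unrestricted.

## 5 Functions of the Principal Angles

Theorem 4.3 leaves open whether a degree which is a small multiple of $m$ can achieve anything. We construct Lyapunov functions which show that it can, when $N/m$ is bounded. Like $I'$, they depend only on the principal angles.

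**Theorem 5.1** *Suppose that $C\log N\le d\le m$, and let $\rho=\sqrt{mN}/d$. There is a polynomial $f$ of degree at most $d$ such that $L=\mathrm{Tr}\,f(P_{11})$ is a Lyapunov function for (2), for every $\Sigma$ with principal subspace $P^*$. Its domain of attraction $\{L<1\}$ has measure at least*

$$\exp\left(-C\rho^2\log^2(2\rho)\right).$$

**Proof** See Appendix.

For bounded $N/m$, the best proportion therefore stays away from zero as $m\to\infty$ exactly when $d/m$ does. Within the class of functions of the angles, the construction is close to optimal.

**Theorem 5.2** *Suppose that $N\le3m$, and let $F$ be a symmetric polynomial of degree at most $d$ in $x_1,\dots,x_m$. Then*

$$\mu(D(F))\le Ce^{-c(m/d)^2}.$$

**Proof** See Appendix.

## 6 An Illustrative Example

The mechanism of Lemma 4.1 is easiest to see in a limiting case with repeated eigenvalues. Let $R(t)$ be the plane rotation through $t$. Form a symmetric block tridiagonal matrix $H(t)$ with $p$ block rows, each superdiagonal block being $R(t)$. Take the first and last diagonal blocks to be $\mathrm{diag}(1,-1)$, and the others to be zero.

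This matrix describes two identical chains, twisted about each other by an angle $t$ at every link. Only the total twist $rt$, where $r=p-1$, affects the spectrum. In the basis $(1,\pm i)/\sqrt2$ the chains join into a ring of $2p$ sites with total phase $2rt$, so

$$\det(y-H(t))=2T_{2p}(y/2)-2\cos2rt,$$

where $T_{2p}$ is the Chebyshev polynomial. For odd $p$ we get $\det H(t)=-4\cos^2rt$.

With $p=51$, one revolution visits 100 matrices with the spectrum of $H(0)$, separated by 100 singular matrices. A polynomial of degree 5 in the entries has at most 10 zeros on this loop, unless it vanishes throughout. It can therefore separate at most 10 of these 100 matrices from the singular set.

## 7 Conclusions

We have shown that the high degree of the principal subspace information is forced by the geometry of the singular set. Any polynomial Lyapunov function covering a fixed proportion of $P$-space needs degree of order $\min(M,N-M)$. Among those which cover almost everything, the determinant is the unique one of least degree. The lower bounds apply equally to any method which describes part of the domain of attraction by a polynomial inequality.

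We have not determined the exact rate of decay for general polynomials when $d$ is much smaller than $m$. For $N\le3m$ and $d\ge C\log N$, the exponent lies between order $m/d$ and order $(m/d)^2\log^2(2m/d)$. Theorem 5.2 suggests that the power 2 may be correct in general.

## A Appendix: Proofs of Theorems

### A.1 Preliminaries

We use the following known results.

**P1** (Principal angles.) Every $P$ can be written as

$$P=P_0+\sum_{i=1}^m w_iw_i^T,\qquad w_i=e_i\cos\theta_i+e_i'\sin\theta_i. \tag{4}$$

Here the $e_i$ are orthonormal in the range of $P^*$, the $e_i'$ are orthonormal in its kernel, $P_0=P^*-\sum e_ie_i^T$, and $x_i=\cos^2\theta_i$.

**P2** (The Jacobi ensemble.) Let $q\le n\le N-q$. The squared singular values of the first $n$ columns of a uniform element of $\mathcal S_{q,N}$ have density on $[0,1]^q$ proportional to

$$\prod_{i<j}|x_i-x_j|\prod_i x_i^{(n-q-1)/2}(1-x_i)^{(N-n-q-1)/2}.$$

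**P3** (Forrester & Rains, 2001, section 4.) Superimpose two independent sets of $q$ points in $[0,1]$, each with density proportional to $\prod_{i<j}|x_i-x_j|\prod_i(1-x_i)^{\alpha}$. The second largest, fourth largest, and so on, have density proportional to

$$\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i),\qquad w(x)=(1-x)^{2\alpha+1}. \tag{5}$$

**P4** (Hough et al., 2006.) The number of points of (5) in a Borel set $V$ is distributed as a sum of independent Bernoulli variables. Their parameters are the eigenvalues of the form $\int_V\Psi^2w$ relative to $\int_0^1\Psi^2w$, on polynomials $\Psi$ of degree less than $q$.

**P5** (See Hochstadt, 1974.) For distinct reals $\xi_1,\dots,\xi_p$ and positive weights $\omega_j$ summing to 1, there is a symmetric tridiagonal $p\times p$ matrix $J$ with positive off-diagonal entries and eigenvalues $\xi_j$, such that $[(y-J)^{-1}]_{11}=\sum_j\omega_j/(y-\xi_j)$.

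**P6** (The matrix Fejér–Riesz theorem; Rosenblum, 1968.) A positive semidefinite matrix trigonometric polynomial of degree at most 2 equals $Q(t)Q(t)^*$, where $Q$ is a square complex matrix polynomial of degree at most 2 in $e^{it}$.

### A.2 Proof of Theorem 3.1

Let $F=\gamma-L$. It is positive on a dense set, so it is nonnegative everywhere, and hence vanishes on $Z$.

Fix the vectors in (4) and let the angles vary. Then $F$ becomes a Laurent polynomial in $z_l=e^{2i\theta_l}$, whose exponent vectors $j$ satisfy $|j|_1\le d$. It vanishes at $z_l=-1$, and does so to second order because it is nonnegative. Hence

$$F=G\prod_{l=1}^m(z_l+2+z_l^{-1})$$

for a Laurent polynomial $G$.

The Newton polytope of a product is the Minkowski sum of those of its factors. For each exponent $j$ of $G$, the Newton polytope of $F$ therefore contains $j+[-1,1]^m$. This gives $|j|_1+m\le d\le m$. So $G$ is constant, and is zero unless $d=m$.

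Setting $\theta=0$ identifies the constant, giving $F(P)=F(P^*)\,x_1\cdots x_m$ for every $P$. Since $F$ is positive somewhere, $F(P^*)>0$ and $d=m$. **QED.**

### A.3 Proof of Lemma 4.1

Let $\kappa=\Delta(0)\neq0$. The polynomials $\Delta$ and $\Delta-\kappa$ have the same sign at each $v_j$. So $\Delta-\kappa$ has exactly one root $z_j$ in each interval $(v_{j-1},v_j)$.

On this interval $\Delta(y)$ has the sign of $(-1)^j(y-y_j)$. Since $\Delta(z_j)=\kappa$, the differences $z_j-y_j$ for odd $j$ are nonzero and of one sign. The degree $p$ polynomials

$$f=\prod_{j\text{ odd}}(y-y_j),\qquad g=\prod_{j\text{ odd}}(y-z_j)$$

therefore have strictly interlacing roots. The residues of $g/f$ then have one sign, so

$$g/f=1-a\sum_{j\text{ odd}}\frac{\omega_j}{y-y_j},$$

with $a\neq0$ and positive weights summing to 1.

Let $J$ be the matrix given by P5, with off-diagonal entries $\beta_1,\dots,\beta_{p-1}$, and let $E_{ii}$ denote a diagonal matrix unit. Then $f=\det(y-J)$ and $g=\det(y-J-aE_{11})$. For real $b$, put

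$$f_b=\det(y-J-bE_{pp}),\qquad g_b=\det(y-J-aE_{11}-bE_{pp}).$$

With $G=(y-J)^{-1}$ we have

$$f_b=f(1-bG_{pp}),\qquad g_b=f\left((1-aG_{11})(1-bG_{pp})-abG_{1p}^2\right).$$

Since $g=f(1-aG_{11})$ and $fG_{1p}=\beta_1\cdots\beta_{p-1}$, it follows that

$$fg_b-gf_b=-ab(\beta_1\cdots\beta_{p-1})^2.$$

Choose $b$ to make the right side equal to $\kappa$. Then

$$f\cdot\left(g_b-\frac{\Delta}{f}\right)=g\cdot\left(f_b-\frac{\Delta-\kappa}{g}\right).$$

Both brackets are polynomials of degree less than $p$, while $f$ and $g$ are coprime of degree $p$. So both brackets vanish, giving

$$fg_b=\Delta,\qquad gf_b=\Delta-\kappa. \tag{6}$$

Now let $\Pi=\mathrm{diag}(1,0)$, and define a symmetric block tridiagonal matrix $H(t)$ as follows. Its superdiagonal blocks are $\beta_iR(t)$. Its diagonal blocks are $J_{ii}I_2$, with $a\Pi$ added to the first and $b\Pi$ to the last.

Conjugation by $\mathrm{diag}(R(0),R(t),\dots,R(rt))$ turns $H(t)$ into

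$$J\otimes I_2+aE_{11}\otimes\Pi+bE_{pp}\otimes R(rt)\Pi R(rt)^T, \tag{7}$$

which has period $\pi/r$. At $t=0$ it splits into two $p\times p$ matrices, with characteristic polynomials $g_b$ and $f$. At $t=\pi/(2r)$ it splits into matrices with characteristic polynomials $g$ and $f_b$. By (6), the first case gives the eigenvalues $y_j$, and the second has an eigenvalue zero.

Finally, $J$ and $J+aE_{11}+bE_{pp}$ both have norm at most $\max|y_j|$, so $\max(|a|,|b|)\le2\max|y_j|$. The norm of (7) is at most $\|J\|+\max(|a|,|b|)$, which gives the last assertion. **QED.**

### A.4 Two Auxiliary Estimates

**Lemma A.1** *There is an absolute constant $C_0$ with the following property. Let $W$ be as in Lemma 4.2, and let $U_1,\dots,U_\ell\subset[0,1/4]$ be disjoint intervals of length at least $C_0k/M$. Then*

*(a) the probability that every $U_i$ contains fewer than $2k$ singular values of $A$ is at most $e^{-4k\ell}$;*

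*(b) the probability that $U_1$ contains fewer than two is at most $e^{-k^2}$.*

**Proof** Delete the last row of $A$ to obtain $\hat A$. By interlacing, $\hat A$ has at most one more singular value than $A$ in any interval. By P2 and P3, the squared singular values of two independent copies of $\hat A$ together contain a sample of (5), with

$$q=M-1,\qquad w=(1-x)^\tau,\qquad \tau=N-2M+1\le M+1.$$

*Claim.* There is a constant $C_1$ such that, if an interval $U\subset[0,1/4]$ has length at least $C_1j/M$ for an integer $j\ge1$, then at least $j$ of the Bernoulli parameters for $V=\{s^2:s\in U\}$ are at least $1-e^{-j}$.

By P4 and the min-max principle, it suffices to find a $j$-dimensional space of polynomials concentrated on $V$. Take $C_1$ large and let $\nu=\lfloor M/(8j)\rfloor$, so that $\nu\ge M/(16j)\ge C_1/4$.

The square roots of the zeros of $T_\nu(1-2x)$ are spaced at most $\pi/(2\nu)$ apart, and $U$ has length at least $C_1/(16\nu)$. So there is a zero $x_0=s_0^2$ with $s_0$ in the middle third of $U$. In particular $s_0\ge C_1/(48\nu)$. Put

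$$\delta=\frac{\sqrt{x_0(1-x_0)}}{\nu},\qquad u=\frac{x-x_0}{\delta},\qquad \phi(x)=\frac{T_\nu(1-2x)}{u}.$$

Then $\phi$ is a polynomial of degree $\nu-1$, with $|\phi|\le1/|u|$ on $[0,1]$. Outside $V$ we have $|x-x_0|\ge s_0|\sqrt x-s_0|$, so $|u|\ge C_1/48$.

For $|u|\le1/2$ we have $|x-x_0|\le24x_0/C_1$. Writing $x=\sin^2\theta$, the derivative $d(2\nu\theta)/du$ then lies between $0.9$ and $1.1$. Since $|T_\nu(1-2x)|=|\sin2\nu(\theta-\theta_0)|$, we get $|\phi|\ge1/2$ there.

To offset the weight, let $\xi=(x-x_0)/(1-x_0)$ and $\eta=(1+\xi)^{\lceil\tau/2\rceil}$. The ratio $\eta^2w/w(x_0)$ equals $(1-\xi^2)^\tau$, with an extra factor $1+\xi$ if $\tau$ is odd. It is at most 2 on $[0,1]$. For $|u|\le1/2$ we have $|\xi|\le1/\nu$, so the ratio is at least $\frac12e^{-2\tau/\nu^2}\ge\frac12e^{-j}$.

Consider the polynomials

$$\Psi=\eta\,\phi^{2j}\,\psi(u),\qquad \deg\psi<j.$$

They have degree at most $3M/4-j<q$. Let $\|\psi\|$ be the norm in $L^2[-\frac12,\frac12]$. Expansion in Legendre polynomials gives $|\psi(u)|\le(C|u|)^j\|\psi\|$ for $|u|\ge1$. Hence

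$$\int_{[0,1]\setminus V}\Psi^2w\le2w(x_0)\,\delta\,\|\psi\|^2\int_{|u|\ge C_1/48}(C/|u|)^{2j}\,du,$$

while

$$\int_0^1\Psi^2w\ge\tfrac12e^{-j}16^{-j}\,w(x_0)\,\delta\,\|\psi\|^2.$$

For large $C_1$ the ratio of these integrals is at most $e^{-j}$. This proves the claim.

Now take $j=24k$ and $C_0=24C_1$. Let $X$ count the points of (5) whose square roots lie in $\bigcup U_i$. By the claim, $E(X)\ge23k\ell$. If the event in (a) occurs for both copies of $A$, then $X\le4k\ell$. The square of its probability is therefore at most

$$e^{4k\ell}E(e^{-X})\le\exp\left(4k\ell-23(1-e^{-1})k\ell\right)\le e^{-8k\ell}.$$

If the event in (b) occurs for both copies, then at most four points of (5) have square roots in $U_1$. At least $j-4$ of the $j$ variables in the claim must then be zero. This has probability at most $j^4e^{-j(j-4)}\le e^{-2k^2}$. **QED.**

The second estimate says that a slight excess of points near the origin outweighs irregularities in their spacing. Let $\mathcal N(u)=u/8+u^{3/4}/6$.

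**Lemma A.2** *Let $Y_+,Y_-\subset[1,\Lambda]$ be finite sets whose counting functions $\mathcal N_\pm(u)=\#(Y_\pm\cap[0,u])$ satisfy*

$$|\mathcal N_\pm(u)-\mathcal N(\min(u,\Lambda))|\le C_2\sqrt u\qquad(u\ge0).$$

*If $1/2\le v\le\Lambda$ and $v$ is at distance at least $1/2$ from $Y_+$, then*

$$\prod_{y\in Y_+}|1-v/y|\prod_{y\in Y_-}(1+v/y)\ge c_2,$$

*where $c_2>0$ depends only on $C_2$.*

**Proof** Put

$$g_+(u)=\log\frac{\max(|u-v|,1/2)}{u},\qquad g_-(u)=\log(1+v/u).$$

The logarithm of the product is $\int g_+\,d\mathcal N_++\int g_-\,d\mathcal N_-$. We have $|g_-'|=v/(u(u+v))$. Also $|g_+'|=v/(u|u-v|)$ for $|u-v|>1/2$, and $|g_+'|=1/u$ for $|u-v|<1/2$. Integrating by parts, the logarithm differs from $\int_0^\Lambda(g_++g_-)\,d\mathcal N$ by at most

$$C_2\int_0^\infty\sqrt u\,(|g_+'|+|g_-'|)\,du\le CC_2\sqrt v\log(2+v).$$

Next, $g_++g_-\ge\log|1-v^2/u^2|$, and the latter function is negative for $u>\Lambda$. The classical integral

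$$\int_0^\infty\log|1-v^2/u^2|\,d(u^\beta)=\pi\cot(\pi\beta/2)\,v^\beta\qquad(0<\beta<2),$$

used with $\beta=1$ and $\beta=3/4$, therefore shows that the logarithm is at least

$$\frac\pi6\cot\left(\frac{3\pi}8\right)v^{3/4}-CC_2\sqrt v\log(2+v).$$

This is bounded below in terms of $C_2$ alone. **QED.**

### A.5 Proof of Lemma 4.2

Let $n=\lceil6\sqrt{r_0}\rceil$ and $\Lambda=n^2$, so that $36r_0\le\Lambda\le49r_0$. Multiply all singular values by $4\Lambda$. This does not affect admissibility, and takes $[0,1/4]$ to $[0,\Lambda]$.

Call an interval $[i,i+1)$ a *cell*. For $1\le l<n$, the block $[l^2,(l+1)^2)$ contains at least $l$ cells with even $i$. Designate $l$ of them. We also use the interval $[\varepsilon/2,\varepsilon)$, where $\varepsilon\le1/4$ is an absolute constant chosen below. If $kr_0\le cM$ with $c$ small enough, Lemma A.1 applies to all these intervals.

For part (a), call an interval *full* if it contains at least $2k$ singular values. Say that block $l$ *fails* if at least $\lceil l/2\rceil$ of its designated cells are not full. This has probability at most $2^le^{-2kl}\le e^{-kl}$. So, with probability at least $1-3e^{-k}$, no block fails and $[\varepsilon/2,\varepsilon)$ is full.

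On this event, select $\lceil(l+\sqrt l)/4\rceil\le\lceil l/2\rceil$ full designated cells from block $l$. The total number $p$ of selected cells is not random, and

$$p\ge n(n-1)/8\ge\Lambda/16>2r_0.$$

Thus $r=p-1\ge r_0$.

Form a collection by taking two values from each selected cell, one for a set $Y_+$ and one for a set $Y_-$. Discard the smallest element of $Y_-$, and take one further value $y_*\in[\varepsilon/2,\varepsilon)$. This gives $2p$ values. Since the intervals are full, we can form $k$ disjoint collections in this way.

It remains to show that $(-Y_-)\cup\{y_*\}\cup Y_+$ is admissible. We have

$$\sum_{i\le l}\left\lceil\frac{i+\sqrt i}4\right\rceil=\frac{l^2}8+\frac{l^{3/2}}6+O(l),$$

so Lemma A.2 applies with an absolute constant $C_2$.

On either side of $y_*$ take the separating points $v=\pm1/2$. Between other consecutive values, take $|v|$ to be the midpoint of an intervening odd cell. At each of these points Lemma A.2, with $Y_+$ and $Y_-$ exchanged when $v<0$, gives

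$$|\Delta(v)/\Delta(0)|\ge c_2\,|1-v/y_*|\ge c_2\left(\frac1{2\varepsilon}-1\right).$$

Choose $\varepsilon$ so that this exceeds 1. The two outermost separating points may be taken arbitrarily far away. This proves (a).

For (b), repeat the construction, now calling an interval full if it contains at least two singular values. By the two parts of Lemma A.1, block $l$ fails with probability at most $\min(e^{-kl},le^{-k^2})$. The total probability of failure is at most

$$e^{-k^2}+\sum_{l\le k}le^{-k^2}+\sum_{l>k}e^{-kl}\le(k^2+2)e^{-k^2}.$$

**QED.**

### A.6 Proof of Theorem 4.3

**Reduction to $N=3M$.** Let $V$ be the range of $P^*$. We use two kinds of conditioning.

First, condition on the last row $w$ of $W$. The other rows form a uniform orthonormal frame in $w^\perp$, and $V\cap w^\perp$ almost surely has dimension $M-1$. Choose an orthonormal basis of $w^\perp$ which begins with a basis of $V\cap w^\perp$. In this basis the frame is a uniform element $W'=[A'\ \ B']$ of $\mathcal S_{M-1,N-1}$.

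Second, generate $W$ by choosing a uniform unit vector $z$ and then a uniform frame in $z^\perp$, and condition on $z$. The projection of $V$ onto $z^\perp$ almost surely has dimension $M$. Using an orthonormal basis which begins with a basis of this projection, we get a uniform element $W'$ of $\mathcal S_{M,N-1}$.

In both cases $W$ is an affine function of $W'$, and $\det A$ is a nonzero constant times $\det A'$. So $F$ becomes a polynomial $F'$ of degree at most $d$. A connected subset of $\{F'\neq0\}$ maps into one component of $\{F\ne0\}$, so $W\in D(F)$ implies $W'\in D(F')$. Repeating these steps reduces $(M,N)$ to $(\lfloor m/2\rfloor,3\lfloor m/2\rfloor)$. Bounded values of $m$ are covered by the constant $C$.

In the Gaussian case let $M'=\lfloor M/2\rfloor$, and condition on $B$ and the last $M-M'$ rows of $A$. The first $M'$ rows equal $TW'$, where $T$ is invertible and independent of the uniform element $W'$ of $\mathcal S_{M',M}$. Condition on $T$, and use an orthonormal basis beginning with the kernel of the fixed rows. The same two properties hold, so the Gaussian statement follows from (3).

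**The torus.** Now let $N=3M$. Apply Lemma 4.2(a) with $r_0=6d$ and $k=\lfloor cM/(6d)\rfloor$. We may assume that $k\ge1$. Fix singular values for which its conclusion holds. Lemma 4.1 gives loops $H^{(1)},\dots,H^{(k)}$ of norm at most $3/4$.

For $t=(t_1,\dots,t_k)$, let $A(t)$ be block diagonal, with the blocks $H^{(i)}(t_i)$ followed by the unused singular values. By P6, $I-(H^{(i)})^2=Q_iQ_i^*$. Let $B(t)$ have the corresponding rectangular diagonal blocks $[\operatorname{Re}Q_i(t_i)\ \ \operatorname{Im}Q_i(t_i)]$, followed by a block $[\sqrt{1-s^2}\ \ 0]$ for each unused singular value $s$.

Then $B(t)$ is $M\times2M$ and $AA^T+BB^T=I_M$. Thus $W(t)=[A(t)\ \ B(t)]$ lies in $\mathcal S_{M,3M}$, and its entries have degree at most 2 in the $\cos t_i$ and $\sin t_i$.

Call $t$ a *grid point* if every $t_i$ is a multiple of $\pi/r$. There are $(2r)^k$ grid points on the torus, and at each of them $A(t)$ has the given singular values. On each *wall*, where some $t_i$ is an odd multiple of $\pi/(2r)$, we have $W(t)\in Z$. The walls separate the grid points from one another.

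**Counting components.** The group $O(M)\times O(M)\times O(2M)$ acts by

$$O\cdot W=O_1\,W\,\mathrm{diag}(O_2,O_3)^T.$$

This action preserves $\mu$ and $Z$. It is transitive on the weight matrices with given singular values of $A$, by the singular value decomposition and the fact that $BB^T$ determines $B$ up to a right orthogonal factor.

Fix $O$ and put $\Phi(t)=F(O\cdot W(t))$. Suppose that $t$ is a grid point with $O\cdot W(t)\in D(F)$. The component of $\{\Phi\neq0\}$ containing $t$ then meets no wall, so it contains no other grid point.

We count these components through critical points, as in Milnor (1964). Add to $\Phi$ a small generic linear function of the $\cos t_i$ and $\sin t_i$, making all critical points nondegenerate. Since $\Phi$ vanishes on the boundary of each of the finitely many components in question, each still contains a local extremum of the perturbed function.

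In the $2k$ variables $\cos t_i,\sin t_i$, these critical points are nonsingular solutions of $k$ quadratic equations and $k$ equations of degree at most $2d$. By Bézout's theorem there are at most $(4d)^k$ of them.

So the proportion of grid points with $O\cdot W(t)\in D(F)$ is at most $(2d/r)^k\le3^{-k}$. If $O$ is uniformly distributed, then for each grid point the matrix $O\cdot W(t)$ has the conditional law of $W$ given its singular values. Averaging over $O$ and then over the singular values gives

$$\mu(D(F))\le3^{-k}+3e^{-k},$$

which proves (3). The final assertion follows from section 2. **QED.**

### A.7 Proof of Theorem 4.4

The reductions in A.6 preserve the degree bound and multiply $\det A$ by a constant, so we may again take $N=3M$. Let $\chi(O)=\det O_1\det O_2$, and define

$$X(W)=E_O\big(\chi(O)\operatorname{sgn}F(O\cdot W)\big).$$

The action of $O$ multiplies $\det A$ by $\chi(O)$. The correlation to be bounded therefore equals $E(X(W)\operatorname{sgn}\det A)$, and it suffices to bound $E|X|$.

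We have $X(O\cdot W)=\chi(O)X(W)$. Hence $|X|$ depends only on the singular values of $A$, and $X$ only on these and the sign of $\det A$. If $A$ is singular, the reflection $O_2$ along a null vector of $A$ fixes $W$, so $X(W)=0$.

Suppose there is a usable collection of size $2r+2$. Construct $W(t)$ as in A.6 with a single loop. Then $X$ takes the same value at all $2r$ grid points and vanishes at the walls.

For fixed $O$, the function $\Phi$ is either identically zero or has at most $4d$ zeros. So its sign differs between a grid point and the next wall for at most $4d$ grid points, each time by at most 2. Averaging gives $|X|\le4d/r$.

For $1\le k\le cM$, Lemma 4.2(a) with $r_0=\lfloor cM/k\rfloor$ now gives

$$\Pr\big(|X|>Cdk/M\big)\le3e^{-k}.$$

For larger $k$ this holds trivially, since $|X|\le1$. Summing over $k$ gives $E|X|\le Cd/M$. **QED.**

### A.8 Proof of Theorem 5.1

**The polynomial.** For an integer $n\ge1$, define a polynomial $\phi$ of degree $n-1$ by

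$$\phi(\sin^2\theta)=\frac{\sin^2n\theta}{n^2\sin^2\theta}.$$

Then $0\le\phi(x)\le1/(n^2x)$ on $(0,1]$, and $\phi\ge4/\pi^2$ on $[0,n^{-2}]$. Hence

$$f_0(x)=\int_x^1\phi^2\Big/\int_0^1\phi^2\ \le\ \frac7{n^2x}.$$

For an integer $j\ge1$ put $f=(1-x)f_0^j$ and $\varepsilon=7e/n^2$. Then $f$ has degree at most $2jn$, with $f(0)=1$, $f(1)=0$ and $f'<0$ on $(0,1)$. Moreover

$$f(x)\le e^{-j}\varepsilon/x\qquad(\varepsilon\le x\le1). \tag{8}$$

**The Lyapunov property.** Let $v$ be a unit eigenvector of $P_{11}$ with eigenvalue $x$. Since $P^2=P$, we have $|P_{21}v|^2=x(1-x)$. From (2),

$$v^T\frac{dP_{11}}{dt}v=2x(1-x)\,v^T\Sigma_1v-2(P_{21}v)^T\Sigma_2(P_{21}v)\ge2(\lambda_M-\lambda_{M+1})\,x(1-x).$$

Therefore

$$dL/dt\le2(\lambda_M-\lambda_{M+1})\sum_if'(x_i)\,x_i(1-x_i).$$

On $\{L<1\}$ no $x_i$ is zero, so the right side is negative unless $P=P^*$. Since $P$-space is compact, $\{L<1\}$ is a domain of attraction.

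**The measure.** Passing to orthogonal complements if $M>m$, P2 shows that the $x_i$ have density proportional to

$$\prod_{i<l}|x_i-x_l|\prod_ix_i^{-1/2}(1-x_i)^{(N-2m-1)/2}. \tag{9}$$

We first show that

$$\sum_i1/x_i\le C_3mN \tag{10}$$

with probability at least $1/2$. Realize the frame as $(GG^T)^{-1/2}G$, where $G$ is an $m\times N$ Gaussian matrix with leading square block $G_1$. The sum in (10) is at most $\|G_1^{-1}\|_F^2\|G\|^2$, and $E\|G\|\le2\sqrt N$.

For an independent standard Gaussian vector $z$, the length $|G_1^{-1}z|$ has the law of $|z|/|\zeta|$, with $\zeta$ an independent standard normal variable. Given $G_1$, this length exceeds $\|G_1^{-1}\|_F/2$ with probability at least $3/16$, by the Paley–Zygmund inequality. So $\Pr(\|G_1^{-1}\|_F>s\sqrt m)\le C/s$, and (10) follows.

Suppose that $\varepsilon\le1/2$, and map the set (10) by $x_i\mapsto\varepsilon+(1-\varepsilon)x_i$. Including the Jacobian, this multiplies the measure (9) pointwise by

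$$(1-\varepsilon)^{m(N-m)/2}\prod_i\left(\frac{x_i}{\varepsilon+(1-\varepsilon)x_i}\right)^{1/2}\ge\exp\left(-\varepsilon mN-\frac\varepsilon2\sum_i\frac1{x_i}\right).$$

The image therefore has probability at least $\frac12e^{-C\varepsilon mN}$. Its points satisfy (10) and have every $x_i\ge\varepsilon$. By (8), they satisfy $L\le C_3e^{-j}\varepsilon mN$.

Finally take $j=\lceil C_4\log(2\rho)\rceil$ and $n=\lfloor d/(2j)\rfloor$, noting that $1\le\rho\le N$. The hypothesis $d\ge C\log N$ ensures that $n\ge7$, so $\varepsilon\le1/2$. Also $\varepsilon mN\le112e\,j^2\rho^2$. For a large absolute constant $C_4$ we get $L<1$ on the image, whose probability is at least $\exp(-C\rho^2\log^2(2\rho))$. **QED.**

### A.9 Proof of Theorem 5.2

The numbers $\sqrt{x_i}$ have the law of the singular values of $A$ for $\mathcal S_{m,N}$. Apply Lemma 4.2(b) with $r_0=d+1$ and $k=\lfloor cm/(d+1)\rfloor$, which we may assume is at least 1.

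If a usable collection exists, form $A(t)$ from a single loop as in A.6, and evaluate $F$ at the eigenvalues of $A(t)^2$. By Newton's identities the result is a trigonometric polynomial of degree at most $2d$. It has period $\pi/r$, so its frequencies are multiples of $2r>2d$. It is therefore constant.

As $t$ runs from $0$ to $\pi/(2r)$, these eigenvalues move continuously in $[0,1]$, and one of them reaches zero. By (4), this gives a path in $P$-space from $P$ to $Z$ along which $F$ is constant. So $P\notin D(F)$. It follows that

$$\mu(D(F))\le(k^2+2)e^{-k^2}\le Ce^{-c(m/d)^2}.$$

**QED.**
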